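\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sk}[1]{[#1]_\times}

\begin{document}

\title{A Short Proof of Almost Global\\ Bearing-Only Formation Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Zelazo showed that two bearing-only control laws, one using a global reference frame and one not, almost globally stabilize infinitesimally bearing rigid formations on a fixed undirected graph, provided that neighbors do not collide.
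This paper derives both results from one scalar inequality, $\dot x\ge\kappa(1-x^2)$, for the cosine $x$ of the angle between the formation and its target.
With a global frame, in any dimension $d\ge2$, the inequality gives exponential convergence from every initial formation of positive scale except the point reflection of the target.
It remains valid through collisions if solutions are taken in the sense of Filippov.
Without a global frame, in $\R^3$ and with initial orientations at angles less than $\pi/2$ from a common one, a comparison of two trajectories replaces the theory of almost global input-to-state stability.
For given initial orientations, centroid and scale, it shows that all collision-free solutions converge exponentially to the target, with at most one exception.
\end{abstract}

\section{Introduction}

In bearing-only formation control, a group of agents has to reach a prescribed shape although each agent sees only the directions in which its neighbors lie.
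Zhao and Zelazo \cite{ZZ} treated this problem for general undirected graphs.
They showed that the bearings determine a framework up to translation and scaling exactly when it is infinitesimally bearing rigid.
Their main result is that such a framework is almost globally stabilized by a projection control law, as long as neighbors do not collide.
It has two parts: one for agents in $\R^d$ that share a reference frame \cite[Thm.~11]{ZZ}, and one for agents in $\R^3$ that must also align their frames, starting from sufficiently close orientations \cite[Thm.~15]{ZZ}.\footnote{Numbered references to \cite{ZZ} follow the arXiv version.}

The proof of the first part in \cite{ZZ} uses the distance to a target formation as a Lyapunov function, an idea credited there to Schoof, Chapman and Mesbahi \cite{Schoof}.
It passes through bounds on the spread of the formation, an orthogonal decomposition of the error, and a monotonicity property of an auxiliary angle that is read from a figure.
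The proof of the second part rests in addition on two outside results: the synchronization theorem of Igarashi et al.\ \cite{Igarashi} and the almost global input-to-state stability (ISS) theorem of Angeli and Praly \cite{AP}.
Later work includes finite-time variants of the control law \cite{Tran} and a version of the same Lyapunov computation for moving targets \cite{Tang}.
General theorems on almost global stability of cascades are also available \cite{Welde}, and rely on stable manifolds.
We know of no later proof of the two theorems that is simpler than the original.

The first contribution of this paper is a proof of the first part that takes a few lines (Theorem~\ref{thm:global}).
Its two ingredients, the dissipation identity and the spectral gap supplied by rigidity, are already in \cite{ZZ}.
The simplification is to apply them to the formation itself instead of its error.
They then close into a scalar inequality that can be integrated, and the intermediate geometry disappears.
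The same lines give a rate that is uniform over formations of a given scale, and they apply to Filippov solutions, so the assumption on collisions can be dropped in this part.

The second contribution is an elementary proof of the second part (Theorem~\ref{thm:local}), where the argument differs from that of \cite{ZZ}.
The scalar inequality forces each collision-free solution to converge to the target or to its point reflection.
Two distinct solutions cannot both converge to the reflection, because near it they move apart.
Neither ISS nor stable manifolds are needed, and orientation synchronization is proved directly.
Under the assumptions of \cite{ZZ}, the exceptional set of measure zero is reduced to at most one point, and asymptotic convergence is improved to exponential convergence.

Section~\ref{sec:rigidity} expresses rigidity as an inequality.
Sections~\ref{sec:global} and~\ref{sec:local} treat the two control laws, and Section~\ref{sec:conclusion} concludes.
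The synchronization lemma is proved in the Appendix.

\paragraph*{Notations}
Throughout, $\G$ is a fixed undirected graph on $n\ge2$ vertices, with edge set $\E$ and neighbor sets $\N_i$, and $d\ge2$.
A sum $\sum_\E$ contains each edge once.
For $z=(z_1,\dots,z_n)\in\R^{dn}$, put $z_{ij}=z_j-z_i$, so that $\|z_{ij}\|^2\le2\|z\|^2$.
We call $z$ \emph{centered} if $\sum_iz_i=0$, and write $\one\otimes\eta=(\eta,\dots,\eta)$.
For nonzero $e\in\R^d$, let $P_e=I-ee^\T/\|e\|^2$.
If $f$ makes the angle $\theta$ with $e$, then
\begin{equation}\label{eq:sine}
\ip{f}{P_ef}=\|P_ef\|^2=\|f\|^2\sin^2\theta .
\end{equation}
A configuration $p\in\R^{dn}$ is \emph{collision-free} if $p_{ij}\ne0$ on every edge, and its \emph{bearings} are then $g_{ij}=p_{ij}/\|p_{ij}\|$.
A \emph{collision-free solution} is a solution on $[0,\infty)$ that is collision-free at all times.
In $\R^3$, $\sk{w}$ is the matrix of $v\mapsto w\times v$.

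\section{Bearing Rigidity as an Inequality}\label{sec:rigidity}

Let $q$ be a collision-free configuration, and let $\mathcal T=\{cq+\one\otimes\eta: c\in\R,\ \eta\in\R^d\}$ be the space of its scalings and translations.

\begin{definition}[Infinitesimal Bearing Rigidity]
The framework $\G(q)$ is \emph{infinitesimally bearing rigid} if the Jacobian at $q$ of the map $p\mapsto(g_{ij})_{\E}$ has kernel $\mathcal T$.
\end{definition}

This Jacobian sends $z$ to $(P_{q_{ij}}z_{ij}/\|q_{ij}\|)_\E$.
Its kernel always contains $\mathcal T$, and it is the zero set of the quadratic form
\[
W(z)=\sum_\E\|P_{q_{ij}}z_{ij}\|^2 .
\]
Rigidity forces $\G$ to be connected, since otherwise translations of the separate components would give a kernel of dimension at least $2d>d+1$.

\begin{theorem}[Unique Shape \cite{ZZ}]\label{thm:shape}
$\G(q)$ is infinitesimally bearing rigid if and only if every configuration with the same bearings as $q$ has the form $cq+\one\otimes\eta$ with $c>0$.
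\end{theorem}
\begin{proof}
A configuration with the bearings of $q$ is a zero of $W$.
Under rigidity it therefore lies in $\mathcal T$, and any edge shows that $c>0$.
Conversely, if $W(z)=0$, then $q+\varepsilon z$ has the bearings of $q$ for small $\varepsilon>0$, and the stated condition gives $z\in\mathcal T$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\G(q)$ be infinitesimally bearing rigid with $q$ centered, and let $\lambda$ be the least positive eigenvalue of $W$.
Then every centered $z$ satisfies
\[
W(z)\ge\lambda\bigl(\|z\|^2-\ip{z}{q}^2/\|q\|^2\bigr).
\]
\end{lemma}
\begin{proof}
The bracket is the squared distance from $z$ to $\mathcal T$, which is the kernel of the positive semi-definite form $W$.
\end{proof}

\section{Stabilization with a Global Reference Frame}\label{sec:global}

The goal is to reach prescribed bearings $g_{ij}^*=-g_{ji}^*$ on the edges.

\begin{assumption}\label{as:rigid}
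The $g_{ij}^*$ are the bearings of an infinitesimally bearing rigid framework on $\G$.
\end{assumption}

\subsection{The Control Law and Its Invariants}

The first control law of \cite{ZZ} gives the closed loop
\begin{equation}\label{eq:law}
\dot p_i=-\sum_{j\in\N_i}P_{g_{ij}}g_{ij}^* .
\end{equation}
Both laws in this paper have the form $\dot p_i=-\sum_{j\in\N_i}w_{ij}$ with $w_{ji}=-w_{ij}$ and $w_{ij}\perp p_{ij}$.
For any such law, grouping the two terms that belong to each edge gives
\begin{equation}\label{eq:test}
\ip{z}{\dot p}=\sum_\E\ip{z_{ij}}{w_{ij}}\qquad\text{for all }z\in\R^{dn}.
\end{equation}
The right side vanishes for $z=\one\otimes\eta$ and for $z=p$.
Hence the centroid and $\|p\|$ are constant.
We put the origin at the centroid and assume that $\rho=\|p(0)\|>0$.
The motion then takes place on the sphere
\[
\Sph=\{p\in\R^{dn}:\ p\text{ is centered},\ \|p\|=\rho\}.
\]

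By Theorem~\ref{thm:shape}, exactly one point $p^*\in\Sph$ has the bearings $g_{ij}^*$.
This is the \emph{target formation} of \cite{ZZ}.
Its point reflection $-p^*$ is an equilibrium of \eqref{eq:law}.
From now on $W$ and $\lambda$ refer to $q=p^*$, and
\[
\ell=\min_\E\|p_{ij}^*\|,\qquad \kappa=\frac{\ell\lambda}{2\rho^2},\qquad x=\frac{\ip{p^*}{p}}{\rho^2}.
\]
Note that $\|p\mp p^*\|^2=2\rho^2(1\mp x)$ on $\Sph$.

\subsection{Stability Analysis}

\begin{theorem}[Almost Global Exponential Stability]\label{thm:global}
Under Assumption~\ref{as:rigid}, along every collision-free solution of \eqref{eq:law} with $p(0)\in\Sph\setminus\{-p^*\}$, the error $\|p(t)-p^*\|$ is nonincreasing and
\begin{equation}\label{eq:main}
\frac{\|p(t)-p^*\|}{\|p(t)+p^*\|}\le e^{-\kappa t}\,\frac{\|p(0)-p^*\|}{\|p(0)+p^*\|}.
\end{equation}
Since $\|p(t)+p^*\|\le2\rho$, it follows that $p(t)\to p^*$ exponentially.
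\end{theorem}
\begin{proof}
Let $\theta_{ij}$ be the angle between $p_{ij}$ and $p_{ij}^*$.
By \eqref{eq:sine}, the bound $\|p_{ij}\|^2\le2\rho^2$, and Lemma~\ref{lem:gap},
\begin{align}
\sum_\E\ip{p_{ij}^*}{P_{g_{ij}}g_{ij}^*}
&=\sum_\E\|p_{ij}^*\|\sin^2\theta_{ij}\nonumber\\
&\ge\frac{\ell}{2\rho^2}\sum_\E\|p_{ij}\|^2\sin^2\theta_{ij}\nonumber\\
&=\frac{\ell}{2\rho^2}\,W(p)\ \ge\ \kappa\rho^2(1-x^2).\label{eq:key}
\end{align}
By \eqref{eq:test} with $z=p^*$, the left side equals $\rho^2\dot x$. Thus
\begin{equation}\label{eq:scalar}
\dot x\ge\kappa(1-x^2).
\end{equation}
So $x$ is nondecreasing and stays above $-1$.
The square of the ratio in \eqref{eq:main} is $y=(1-x)/(1+x)$, and $\dot y=-2\dot x/(1+x)^2\le-2\kappa y$.
\end{proof}

\begin{remark}
With $\sigma=(1+x(0))/2$, inequality \eqref{eq:scalar} also gives $\frac{d}{dt}(1-x)\le-2\kappa\sigma(1-x)$, that is,
\[
\|p(t)-p^*\|\le e^{-\kappa\sigma t}\|p(0)-p^*\|.
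\]
The estimate proved in \cite{ZZ} is this one with $\kappa$ multiplied by $n/(2n-2)\le1$.
Its exponent tends to zero as $p(0)\to-p^*$, whereas the exponent in \eqref{eq:main} is the same on all of $\Sph$.
For $n=2$, \eqref{eq:main} is an equality.
Inequality \eqref{eq:scalar} also shows that $\pm p^*$ are the only equilibria on $\Sph$ and that $-p^*$ is unstable.
\end{remark}

\subsection{Collisions}

The law \eqref{eq:law} is undefined when two neighbors meet.
This can happen, and it is excluded by assumption in \cite[Sec.~III-C]{ZZ}.
It cannot happen if $\|p(0)-p^*\|<\ell/\sqrt2$, because $\|p_{ij}\|\ge\ell-\sqrt2\|p-p^*\|$.
In general one may use Filippov solutions, as has been done in bearing-only control in \cite{KT}.
These are the absolutely continuous curves whose velocity lies, for almost every $t$, in the convex hull of the limit values of the vector field at $p(t)$.
For a bounded measurable field such as \eqref{eq:law}, they exist on $[0,\infty)$ from every initial point \cite[\S7]{Filippov}.

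\begin{proposition}\label{prop:filippov}
Under Assumption~\ref{as:rigid}, the conclusions of Theorem~\ref{thm:global} hold for every Filippov solution of \eqref{eq:law} with $p(0)\in\Sph\setminus\{-p^*\}$.
\end{proposition}
\begin{proof}
The relations $w_{ji}=-w_{ij}$ and $\ip{g_{ij}^*}{w_{ij}}\ge0$ hold for $w_{ij}=P_{g_{ij}}g_{ij}^*$, and they survive limits and convex combinations.
So for almost every $t$ we have $\dot p_i=-\sum_jw_{ij}$ with vectors $w_{ij}$ that obey these relations and equal $P_{g_{ij}}g_{ij}^*$ whenever $p_{ij}\ne0$.
An edge with $p_{ij}=0$ has $w_{ij}\perp p_{ij}$ trivially, so $\Sph$ is still invariant.
Such an edge contributes a nonnegative amount to $\ip{p^*}{\dot p}$ and nothing to $W(p)$.
Summing over the other edges in \eqref{eq:key} therefore gives \eqref{eq:scalar} for almost every $t$, which suffices.
\end{proof}

\section{Stabilization without a Global Reference Frame}\label{sec:local}

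\subsection{The Control Law}

Now $d=3$, and agent $i$ has an orientation $Q_i\in SO(3)$.
It moves by $\dot p_i=Q_iv_i$ and $\dot Q_i=Q_i\sk{\omega_i}$, and it measures $g_{ij}^b=Q_i^\T g_{ij}$ and $Q_i^\T Q_j$ for $j\in\N_i$.
The second control law of \cite{ZZ}, whose orientation part comes from \cite{Igarashi}, is
\begin{align}
v_i&=-\sum_{j\in\N_i}P_{g_{ij}^b}(I+Q_i^\T Q_j)g_{ij}^*,\nonumber\\
\sk{\omega_i}&=\sum_{j\in\N_i}(Q_i^\T Q_j-Q_j^\T Q_i).\label{eq:orient}
\end{align}
The orientations evolve independently of the positions, and the positions obey
\begin{equation}\label{eq:pos}
\dot p_i=-\sum_{j\in\N_i}P_{g_{ij}}b_{ij}(t),\qquad b_{ij}=(Q_i+Q_j)g_{ij}^* .
\end{equation}
Since $b_{ji}=-b_{ij}$, identity \eqref{eq:test} applies with $w_{ij}=P_{g_{ij}}b_{ij}$, and $\Sph$ is invariant.
We make the same assumption on the initial orientations as \cite{ZZ}.

\begin{assumption}\label{as:orient}
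For some $Q_0\in SO(3)$, each $Q_0^\T Q_i(0)$ has a positive definite symmetric part.
Equivalently, each is a rotation by an angle less than $\pi/2$.
\end{assumption}

\begin{lemma}\label{lem:sync}
If $\G$ is connected and Assumption~\ref{as:orient} holds, then under \eqref{eq:orient} all $Q_i(t)$ converge exponentially to one constant $Q^*\in SO(3)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The limit $Q^*$ depends only on the initial orientations.
The closed loop is unchanged when all $p_i$ and $Q_i$ are multiplied on the left by $(Q^*)^\T$, so we may choose the global frame in which $Q^*=I$.
The target of \cite{ZZ}, which has the bearings $Q^*g_{ij}^*$, is then the point $p^*$ of Section~\ref{sec:global}, and $b_{ij}(t)\to2g_{ij}^*$ exponentially.

\subsection{Stability Analysis}

\begin{theorem}[At Most One Exceptional Formation]\label{thm:local}
Suppose that Assumptions~\ref{as:rigid} and~\ref{as:orient} hold, and fix the initial orientations.
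Among the collision-free solutions of \eqref{eq:pos} with $p(0)\in\Sph$, at most one converges to $-p^*$.
All the others converge exponentially to $p^*$, and along them $g_{ij}^b(t)\to g_{ij}^*$.
\end{theorem}
\begin{proof}
We first show that every such solution converges to $p^*$ or to $-p^*$.
Inequality \eqref{eq:key} holds at every collision-free point of $\Sph$.
Together with \eqref{eq:test} and the exponential convergence $b_{ij}\to2g_{ij}^*$, it gives constants $C,\mu>0$ with
\[
\dot x\ge2\kappa(1-x^2)-Ce^{-\mu t}.
\]
The bounded function $x-Ce^{-\mu t}/\mu$ is therefore nondecreasing, so $x$ has a limit.
The limit is $\pm1$, since otherwise $\dot x$ would eventually exceed a positive constant.
If it is $1$, then $x\ge0$ for large $t$, and
\[
\tfrac{d}{dt}(1-x)\le-2\kappa(1-x)+Ce^{-\mu t}.
\]
Thus $p\to p^*$ exponentially, and $Q_i^\T g_{ij}\to g_{ij}^*$.

We next suppose that two solutions $p$ and $\tilde p$ converge to $-p^*$, and put $z=p-\tilde p$.
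The right side of \eqref{eq:pos} is a smooth function of $(p,b)$ near $(-p^*,2g^*)$.
Let $A$ be its Jacobian with respect to $p$ at that point.
The mean value theorem gives $\dot z=Az+o(\|z\|)$ as $t\to\infty$.

To compute $A$, let $P'$ be the derivative of $e\mapsto P_e$ at $e=-p_{ij}^*$ in the direction $z_{ij}$.
Differentiating $P_ee=0$ yields $P'p_{ij}^*=P_{p_{ij}^*}z_{ij}$.
Hence, by \eqref{eq:test} and $\|p_{ij}^*\|\le2\rho$,
\[
\ip{z}{Az}=\sum_\E\frac{2\|P_{p_{ij}^*}z_{ij}\|^2}{\|p_{ij}^*\|}\ge\frac{W(z)}{\rho}.
\]
Because $\|p\|=\|\tilde p\|$, the centered vector $z$ is orthogonal to $p+\tilde p$, which tends to $-2p^*$.
So $\ip{z}{p^*}=o(\|z\|)$, and Lemma~\ref{lem:gap} gives
\[
\ip{z}{\dot z}\ge\bigl(\lambda/\rho-o(1)\bigr)\|z\|^2 .
\]
Thus $\|z\|$ is eventually nondecreasing.
As it tends to zero, it vanishes for large $t$.
The field \eqref{eq:pos} is smooth away from collisions, so uniqueness of solutions, applied backward in time, gives $p(0)=\tilde p(0)$.
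\end{proof}

The sphere $\Sph$ has dimension $3n-4\ge2$, so one point has measure zero in it.
Theorem~\ref{thm:local} therefore contains \cite[Thm.~15]{ZZ}.
As there, it concerns solutions along which the control law stays defined.

\section{Conclusions and an Open Question}\label{sec:conclusion}

Both stabilization theorems of \cite{ZZ} follow from identity \eqref{eq:test} and Lemma~\ref{lem:gap}.
Testing \eqref{eq:test} with translations and with the formation gives the invariant sphere.
Testing it with the target gives convergence.
Testing it with the difference of two solutions shows that the exceptional solution is unique.

The assumption on collisions was removed here only for the law with a global frame.
The proof of Theorem~\ref{thm:local} ends with backward uniqueness, which may fail at a collision.
We leave open whether, without a global frame, the initial formations of Filippov solutions that converge to $-p^*$ always form a set of measure zero.

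\appendix[Proof of Lemma~\ref{lem:sync}]

Synchronization under Assumption~\ref{as:orient} is due to \cite{Igarashi}.
We also need a constant limit and a rate, so we give a direct proof.
It combines two known devices: relating synchronization on a sphere to consensus in Euclidean space (see, for example, \cite{Thunberg}), and the contraction of time-varying consensus systems \cite{Moreau}.

Multiplying all $Q_i$ on the left by $Q_0^\T$, we may assume $Q_0=I$.
Identify $\R^3$ with the imaginary quaternions.
A unit quaternion $u=c+v$ represents the rotation $Q=(c^2-\|v\|^2)I+2vv^\T+2c\sk{v}$, so that $Q-Q^\T=4c\sk{v}$.
The equation $\dot Q=Q\sk{\omega}$ lifts to $\dot u=u\omega/2$.
Let $u_i(t)$ be the continuous lift of $Q_i(t)$ with positive real part at $t=0$.
Then $Q_i^\T Q_j$ is represented by $\bar u_iu_j$, whose real part is $c_{ij}=\ip{u_i}{u_j}$.
So \eqref{eq:orient} reads $\omega_i=4\sum_jc_{ij}(\bar u_iu_j-c_{ij})$, and
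\[
\dot u_i=2\sum_{j\in\N_i}c_{ij}(u_j-c_{ij}u_i).
\]

While the real part $\eta_i$ of $u_i$ is positive, write $u_i/\eta_i=1+\xi_i$ with $\xi_i\in\R^3$.
The norm of this Rodrigues vector is the tangent of half the rotation angle, so $r=\max_i\|\xi_i(0)\|<1$.
In the derivative of $u_i/\eta_i$, the terms of $\dot u_i$ proportional to $u_i$ cancel, leaving
\[
\dot\xi_i=\sum_{j\in\N_i}a_{ij}(\xi_j-\xi_i),\quad
a_{ij}=\frac{2c_{ij}\eta_j}{\eta_i}=2\,\frac{1+\ip{\xi_i}{\xi_j}}{1+\|\xi_j\|^2}.
\]

Along the given solution, regard this as a linear system $\dot\xi=-L(t)\xi$ in each of the three coordinates, with transition matrix $\Phi$.
The rows of $L$ sum to zero.
As long as all $\|\xi_i\|<1$, we have $0<a_{ij}<4$, so $4nI-L$ has nonnegative entries.
By the Peano--Baker series, $\Phi$ is then a stochastic matrix.
Each $\xi_i(t)$ is thus a convex combination of the $\xi_j(0)$ and has norm at most $r<1$.
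Consequently this situation persists for all $t\ge0$, and $a_{ij}\ge1-r^2$.

Let $B$ be the adjacency matrix of $\G$.
Entrywise, $4nI-L\ge(1-r^2)B$, and the same series gives
\[
\Phi(t+1,t)\ge e^{-4n}\exp\bigl((1-r^2)B\bigr).
\]
Since $\G$ is connected, all entries on the right are at least some $\varepsilon>0$.
In each coordinate, the smallest intervals containing the $n$ values are therefore nested in time, and their length is multiplied by at most $1-\varepsilon$ in each unit of time.
So the $\xi_i$ converge exponentially to a common constant, and so do the $Q_i$, which are smooth functions of them.\hfill$\square$

\end{document}
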